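# Value-at-risk constraints with log-concave returns can define any closed set of long-only portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under symmetric log-concave returns, a single value-at-risk (VaR) constraint is convex or reverse convex. Under normal returns and a normal benchmark, Henrion solved explicitly a portfolio problem with VaR-constraints at all levels. We show that neither fact extends, even qualitatively, to the next larger class of distributions. At any fixed level, every closed subset of the portfolio simplex is the feasible set of one VaR-constraint, for returns with a concave and almost uniform density. When all levels are constrained, the same is true for symmetric log-concave returns and any normal benchmark whose mean lies below those of the assets. Finally, consider a compact set of long-only portfolios that are feasible in a regular normal model and beat the benchmark strictly in the mean. Every such set is the exact feasible set under an arbitrarily small symmetric log-concave perturbation of that model.

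## 1 Introduction

Lack of convexity is the usual mathematical objection to VaR-constraints. Henrion [8] pointed out that this non-convexity can be highly structured. He gave two instances: a single constraint whose feasible set is the complement of a convex set, and a continuum of constraints that collapses to one quadratic equation and one linear inequality. He suggested that the nature of non-convexity in VaR-optimization deserves closer study.

Log-concave distributions are the natural setting for such a study, since they underlie much of the convexity theory of probabilistic constraints. It is known that convexity can fail in this class when symmetry is dropped. The uniform distribution on a triangle is an example (see [12], and [4] for the general question of sublinear quantiles). Hardness results are available for discrete distributions [2], and the non-convexity of first order dominance constraints is treated numerically in [13]. These results leave open whether log-concavity restricts the shape of the feasible set in some weaker way, for instance by limiting its number of components.

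We make three observations, which show that it does not.

- Without symmetry, a single VaR-constraint can reproduce any smooth constraint on the simplex, at any probability level (Theorem 2.2).
- With symmetry, the continuous family of VaR-constraints can still define any closed subset of the simplex. One may fix a normal benchmark with mean below those of the assets and vary the returns. Alternatively, one may fix a suitable return distribution and vary the benchmark (Theorem 3.2).
- The explicit solution of [8] is not continuous under symmetric log-concave perturbations of the normal distribution, even if the Hessian of the log-density is perturbed uniformly little (Theorem 4.1).

To our knowledge, no universality statements of this kind were known under log-concavity.

Throughout, $n\ge2$, the capital is normalized to one, and
$$\Delta=\Big\{z\in\mathbb R^n \,\Big|\, z\ge0,\ \textstyle\sum_i z_i=1\Big\}.$$
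For $p\in(0,1)$ we put $\mathrm{VaR}_p(\xi)=\sup\{t\mid P(\xi\ge t)\ge p\}$. Thus $\mathrm{VaR}_p(\xi)\ge L$ means $P(\xi\ge L)\ge p$. A random vector is called log-concave if it has a log-concave density, and symmetric if it is symmetric about its mean. We write $\mathbf 1=(1,\dots,1)$, and $\bar\Phi$ is the standard normal tail function.

## 2 A single VaR-constraint without symmetry

The first problem of [8] is
$$\max\{E\langle z,X\rangle \mid \mathrm{VaR}_p(\langle z,X\rangle)\ge L,\ z\in\Delta\}. \tag{1}$$
For symmetric log-concave $X$, its feasible set is convex if $p\ge1/2$ (see [10], which rests on [11], and also [3]). For $p\le1/2$, it is the complement in $\Delta$ of a convex set (see [7], [8]). We shall see that an arbitrarily small asymmetry can destroy both properties completely.

Write $z=(w,z_n)$ with $w\in\mathbb R^{n-1}$. We look for returns of the form
$$X_i=L+T+U_i\quad(i<n),\qquad X_n=L+T,$$
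so that $\langle z,X\rangle-L=T+\langle w,U\rangle$ on $\Delta$. The vector $(T,U)$ takes values in the box
$$B=[-a,b]\times[-1,1]^{n-1},\qquad a,b\ge1.$$
Let $\nu$ be the uniform distribution on $B$, and let $E_u$ denote the average over $u\in[-1,1]^{n-1}$. Since $|\langle w,u\rangle|\le1$ for $z\in\Delta$, we have
$$\mathcal Rh(w):=\int_{\{t+\langle w,u\rangle\ge0\}}h\,d\nu=\frac1{a+b}\,E_u\int_{-\langle w,u\rangle}^{b}h(t,u)\,dt. \tag{2}$$
If $f$ is the $\nu$-density of $(T,U)$, then $\mathcal Rf(w)=P(\langle z,X\rangle\ge L)$.

We use one fact from harmonic analysis [14]. The hemispherical transform
$$\psi\mapsto\Big(v\mapsto\int_{\{\omega\in S^{n-1}\mid\langle v,\omega\rangle\ge0\}}\psi(\omega)\,d\omega\Big)$$
is a bijection of the space of odd $C^\infty$ functions on $S^{n-1}$. Its link with halfspace probabilities is familiar from binary choice models [6]. Perturbing a strictly convex object by a preimage under a spherical transform is a standard device in the Busemann–Petty problem (see [9]).

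**Proposition 2.1** *For every $C^\infty$ function $g$ on $\mathbb R^{n-1}$ and every $c\in\mathbb R^{n-1}$, there is a $C^\infty$ function $h$ on $B$ with*
$$\int h\,d\nu=0,\qquad \int u\,h\,d\nu=c,\qquad \mathcal Rh(w)=g(w)\quad(z\in\Delta).$$
*If $g$ is a polynomial of degree at most $k$, where $k\ge3$, then $h$ can be chosen as a polynomial of degree at most $2k-1$.*

**Proof.** We first disregard the condition involving $c$.

The map $w\mapsto(1,w)/|(1,w)|$ is a diffeomorphism onto an open hemisphere. Using a cutoff function and odd reflection, we find an odd $C^\infty$ function on $S^{n-1}$ that takes the value $g(w)$ at $(1,w)/|(1,w)|$ for all $z\in\Delta$. Let $\psi$ be its odd preimage under the hemispherical transform. Choose a smooth $\rho$ with compact support in $(0,1)$ and $\int\rho(r)r^{n-1}dr=\operatorname{vol}B$. For $x=(t,u)$, put
$$h(x)=\rho(|x|)\,\psi(x/|x|).$$
This function is odd and supported in $B$, so its integral vanishes. Polar coordinates give $\mathcal Rh=g$.

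For polynomial $g$ we argue directly. Let $P_\alpha(u)=\prod_iP_{\alpha_i}(u_i)$ be a product of Legendre polynomials of total degree $l=|\alpha|\ge1$. It is orthogonal to all monomials of degree at most $l$ except $u^\alpha$. Hence $t^{l-1}P_\alpha(u)$ has integral zero, and (2) gives
$$\mathcal R\big(t^{l-1}P_\alpha\big)(w)=\frac{(-1)^{l+1}(l-1)!}{(a+b)\,\alpha!}\,E_u[P_\alpha u^\alpha]\;w^\alpha. \tag{3}$$
The coefficient is nonzero, so every nonconstant monomial is attained. The function $t-(b-a)/2$ also has integral zero, and
$$\mathcal R\Big(t-\frac{b-a}2\Big)(w)=\frac{3ab-|w|^2}{6(a+b)}. \tag{4}$$
Together with (3), this yields the constants. Linearity gives all polynomials, with the stated degree bound.

It remains to adjust $\int uh\,d\nu$. By (2), $\mathcal R(t^2u_i)$ is a homogeneous cubic polynomial. By (3), we can subtract from $t^2u_i$ a combination of the functions $t^2P_\alpha$, $|\alpha|=3$, to obtain a polynomial $h_i$ with $\mathcal Rh_i=0$. It satisfies
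$$\int h_i\,d\nu=0,\qquad \int u_jh_i\,d\nu=\frac{\delta_{ij}}3\int t^2d\nu.$$
Adding a suitable combination of the $h_i$ to $h$ completes the proof. ∎

**Theorem 2.2** *Let $p,\theta\in(0,1)$ and $L\in\mathbb R$. There is a parallelepiped $\Pi\subset\mathbb R^n$ with the following property. For every $C^\infty$ function $g$ on $\mathbb R^n$ and every $c\in\mathbb R^n$, there are $\varepsilon>0$ and a random vector $X$ with values in $\Pi$ such that*
$$P(\langle z,X\rangle\ge L)=p+\varepsilon g(z),\qquad E\langle z,X\rangle=\mathrm{const}+\varepsilon\langle c,z\rangle\qquad(z\in\Delta).$$
*The density of $X$ is smooth and concave on $\Pi$, and its ratio to the uniform density lies in $[1-\theta,1+\theta]$.*

*Consequently, (1) has the same feasible set and the same local and global solutions as*
$$\max\{\langle c,z\rangle\mid g(z)\ge0,\ z\in\Delta\}.$$
*In particular, every closed subset of $\Delta$ is the feasible set of (1) for such an $X$.*

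**Proof.** We need a strictly concave density under which all portfolios reach $L$ with probability exactly $p$. For $\eta>0$, let
$$f_0(t,u)=1+\eta\,(\beta-t^2-|u|^2),\qquad \beta=\frac{a^2-ab+b^2+n-1}{3}.$$
Then $\int f_0\,d\nu=1$. Since $f_0(-t,-u)=f_0(t,u)$, the function $u\mapsto\int_{-\langle w,u\rangle}^0f_0(t,u)\,dt$ is odd. Hence it does not contribute to (2), and
$$\mathcal Rf_0\equiv\frac b{a+b}\Big(1+\frac{\eta\,a(a-b)}3\Big). \tag{5}$$
We make this constant equal to $p$.

- For $p=1/2$, take $a=b=1$ and any $\eta>0$.
- For $p>1/2$, take $a=1$ and $b$ slightly larger than $p/(1-p)$, and solve for $\eta$.
- For $p<1/2$, take $b=1$ and $a$ slightly larger than $(1-p)/p$, and solve for $\eta$.

In each case $\eta$ is positive and can be made as small as we wish. We fix the parameters so that $|f_0-1|\le\theta/2$ on $B$. Let $\Pi$ be the image of $B$ under the affine bijection $(T,U)\mapsto X$.

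Regard $g$ as a function of $w$, and apply Proposition 2.1 to $g$ and the vector $(c_i-c_n)_{i<n}$. Put $f=f_0+\varepsilon h$. Its Hessian is $-2\eta I+\varepsilon\nabla^2h$. For small $\varepsilon$, it is therefore a concave $\nu$-density with $|f-1|\le\theta$. We have $\mathcal Rf=p+\varepsilon g$. Since $f_0$ is even in $u$, we also have $EU_i=\varepsilon(c_i-c_n)$. This proves both identities.

The last assertion follows because every closed set is the zero set of a nonpositive $C^\infty$ function. ∎

The factor $\varepsilon$ depends on $g$, so the theorem prescribes the shape of the probability function and not the size of its oscillation. For polynomials of bounded degree, however, the construction is efficient. Recall that $\exists\mathbb R$ is the class of problems reducible to the solvability of polynomial systems over the reals. It contains NP.

**Corollary 2.3** *Fix a rational $p\in(0,1)$ and $L=0$. Consider returns with a concave polynomial density of degree at most $7$ on a parallelepiped, all data being rational.*

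*(i) Deciding whether (1) is feasible is $\exists\mathbb R$-hard.*

*(ii) There is $c_p>0$ such that, for each $n=3k$, some distribution of this kind gives a feasible set with at least $3^k$ connected components at every level $p'$ with $|p'-p|\le c_pn^{-6}$.*

**Proof.** Let $g$ have degree at most four, and let $\|g\|$ be one plus the sum of the absolute values of its coefficients in the variables $w$. We construct $h$ from (3) and (4), without adjusting the mean. In (5) we can take $a,b,\eta$ rational, with $a,b$ bounded and $\eta$ of order $1/n$.

Each $P_\alpha$ involves at most four variables. Hence $h$ and $\nabla^2h$ are $O(n\|g\|)$ on $B$, and a rational $\varepsilon$ of order $n^{-2}\|g\|^{-1}$ is admissible. All constants depend only on $p$, and $f$ is computed from $g$ in polynomial time.

(i) By [1], it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_l$ and $x_ix_j=1$ has a solution in $[1/2,2]^k$. Let $n=2k$, substitute $x_i=1/2+3kz_i/2$, and add the equations $z_i+z_{k+i}=1/k$. Take for $-g$ the sum of the squared residuals.

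(ii) Divide the assets into $k$ triples. Let $s_j$ be the total weight of the $j$-th triple and $e_j$ the sum of its three pairwise products. Put
$$q(z)=\sum_j\big[(s_j-1/k)^2+2e_j\big].$$
This is a variant of the Motzkin–Straus form for a disjoint union of triangles. It vanishes at the $3^k$ portfolios that put weight $1/k$ on one asset of each triple.

If the largest weight in the $j$-th triple is attained twice, then $e_j\ge2s_j^2/9$, and therefore $q\ge4/(13k^2)$. Thus, on $\{q\le1/(4k^2)\}$, the position of the largest weight in each triple is unique and locally constant.

Take $g=1/(8k^2)-q$, so that $\|g\|=O(n^2)$ and $\varepsilon$ can be taken of order $n^{-4}$. For $|p'-p|\le\varepsilon/(8k^2)$, the feasible set contains $\{q=0\}$ and is contained in $\{q\le1/(4k^2)\}$. The $3^k$ portfolios therefore lie in different components. ∎

In these instances the probability in the constraint is an explicit polynomial. The difficulty is thus caused by the geometry of the constraint and not by integration.

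## 3 A continuous family of VaR-constraints under symmetric distributions

We now restore symmetry and turn to the main problem of [8],
$$\max\{E\langle z,X\rangle\mid \mathrm{VaR}_p(\langle z,X\rangle)\ge\mathrm{VaR}_p(Y)\ \ \forall p\in(0,1),\ z\in\Delta\}. \tag{6}$$
The constraint is the first order dominance relation $\langle z,X\rangle\succeq Y$, that is, $P(\langle z,X\rangle>r)\ge P(Y>r)$ for all $r$. It is noted in [8] that the analysis for normal data carries over to elliptical distributions. Symmetric log-concave distributions are the other class named there for which each individual constraint is convex or reverse convex. We show that they allow no such analysis.

Two elementary facts will be used. First, let $R$ have a continuous distribution symmetric about zero, and let $Y\sim N(0,1)$. Taking $r=d\pm s$, we see that $d+R\succeq Y$ if and only if
$$\bar\Phi(s+d)\le P(R>s)\le\bar\Phi(s-d)\qquad\forall s\ge0. \tag{7}$$
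Second, the log-concavity of $\bar\Phi$ gives, for $d\ge d_0>0$,
$$\bar\Phi(s)\le\kappa\,\bar\Phi(s-d)\quad\forall s\ge0,\qquad\text{where }\ \kappa:=\bar\Phi(0)/\bar\Phi(-d_0)<1. \tag{8}$$

Our plan is to remove one small neighbourhood from the simplex at each of a sequence of levels. For a vector $\mu$ with positive components, we measure neighbourhoods by
$$\gamma(z,y)=2\sum_i\mu_i(z_i-y_i)_+\qquad(z,y\in\Delta).$$
This quantity lies between $(\min_i\mu_i)\|z-y\|_1$ and $(\max_i\mu_i)\|z-y\|_1$.

**Proposition 3.1** *Let $\mu_i>0$ for all $i$, and let $y_j\in\Delta$ and $\eta_j\in(0,1/2]$ for $j\in\mathbb N$. There are numbers $\lambda_j$ and a symmetric log-concave $X$ with mean $\mu$ such that, for all $z\in\Delta$:*

*(a) if $\gamma(z,y_j)\le\eta_j$, then $P(\langle z,X\rangle>\lambda_j)<\bar\Phi(\lambda_j)$;*

*(b) if $\gamma(z,y_j)\ge5\eta_j$, then $P(\langle z,X\rangle>\lambda_j)\ge\bar\Phi(\lambda_j)$;*

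*(c) if $\gamma(z,y_j)\ge5\eta_j$ for all $j$, then $\langle z,X\rangle\succeq Y$ for $Y\sim N(0,1)$.*

**Proof.** Put $Q=\prod_i[-\mu_i,\mu_i]$, $d_0=\min_i\mu_i$ and $A=1+\max_i\mu_i$. We abbreviate $d=\langle z,\mu\rangle$, so that $d\ge d_0$ and $|\langle z,u\rangle|\le d$ on $Q$. From $|x|=2x_+-x$ we obtain
$$\max_{u\in Q}\langle z-y,u\rangle=\gamma(z,y)-d+\langle y,\mu\rangle. \tag{9}$$

*The distribution.* We shall choose $\lambda_1\ge64A$ and $\lambda_{j+1}\ge4\lambda_j$. In addition, each $\lambda_j$ will have to exceed a bound that depends only on $\mu$ and $\eta_j$. On $\mathbb R\times Q$, define
$$\ell_j(t,u)=\lambda_j\big(|t+\langle y_j,u\rangle|+\langle y_j,\mu\rangle+2\eta_j\big)-\lambda_j^2/2,$$
$$V(t,u)=\max\Big\{t^2/2,\ \sup_j\ell_j(t,u)\Big\}.$$
If $\ell_j>t^2/2$, then $(|t|-\lambda_j)^2<4A\lambda_j$, and hence
$$3\lambda_j/4<|t|<5\lambda_j/4. \tag{10}$$
These ranges are disjoint, so $V$ is finite. It is also convex and even.

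Let $P_0$ be the product of $N(0,1)$ and the uniform distribution on $Q$. Let $(T,U)$ have the $P_0$-density $Z^{-1}e^{t^2/2-V}$, where $Z$ is the normalizing constant. By (10),
$$1-2\bar\Phi(3\lambda_1/4)\le Z\le1.$$
We take $\lambda_1$ so large that $Z\ge(1+\kappa)/2$. Put
$$X=\mu+T\mathbf 1+U.$$
Then $X-\mu$ is the image of $(T,U)$ under a surjective linear map. By Prékopa's theorem it has an even log-concave density. Moreover, $\langle z,X\rangle=d+R$ with $R=T+\langle z,U\rangle$.

*Proof of (a).* Write $\lambda=\lambda_j$ and $\eta=\eta_j$, and let $x=d+t+\langle z,u\rangle$. By (9) and the assumption,
$$V\ge\ell_j\ge\lambda(x+\eta)-\lambda^2/2.$$
Integrating over $x>\lambda$ for fixed $u$ gives
$$P(\langle z,X\rangle>\lambda)\le\frac{e^{-\lambda\eta}}{Z}\cdot\frac{e^{-\lambda^2/2}}{\sqrt{2\pi}\,\lambda}\le4e^{-\lambda\eta}\,\bar\Phi(\lambda).$$
Here we used $Z\ge1/2$ and $\bar\Phi(\lambda)\ge e^{-\lambda^2/2}/(2\sqrt{2\pi}\lambda)$ for $\lambda\ge1$. Thus (a) holds as soon as $\lambda_j\eta_j>\log4$.

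*The right inequality in (7).* Under $P_0$, the variable $\langle z,U\rangle$ is symmetric and bounded by $d$. Hence, by (8), for all $z\in\Delta$ and $s\ge0$,
$$P(R>s)\le\frac{\bar\Phi(s)+\bar\Phi(s-d)}{2Z}\le\bar\Phi(s-d).$$

*The left inequality in (7).* We use the following criterion. Let $\eta\in(0,1/2]$, and let $D\subset Q$ have uniform measure at least $\omega>0$. Suppose that
$$V(t,u)\le(s+d-\eta)^2/2\quad\text{whenever }u\in D\text{ and }s<t+\langle z,u\rangle<s+\eta. \tag{11}$$
Then
$$P(R>s)\ge(2\pi)^{-1/2}\,\omega\,\eta\,e^{-(s+d-\eta)^2/2}.$$
Since $\bar\Phi(s+d)\le e^{-(s+d)^2/2}$, the left inequality in (7) follows provided that $s\ge s^*(\eta,\omega)$. This threshold depends on nothing else. Note also that $|t-s|<A$ for the points occurring in (11). We distinguish three cases.

*Case 1: $s\in[\lambda_j/2,2\lambda_j]$ and $\gamma:=\gamma(z,y_j)\ge5\eta_j$.* Write $y=y_j$ and $\eta=\eta_j$. Let $u^*_i=\mu_i$ if $z_i>y_i$, and $u_i^*=-\mu_i$ otherwise. Then $u^*$ attains the maximum in (9), and
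$$\langle z,u^*\rangle+d=2\sum_{z_i>y_i}\mu_iz_i\ge\gamma.$$
Take $D=\{u\in Q\mid\|u-u^*\|_\infty\le\eta/2\}$. Its measure $\omega$ depends only on $\mu$ and $\eta$. For the points in (11),
$$0<t\le s+d-\gamma+3\eta/2\le s+d-\eta.$$
For the same points, $t+\langle y,u\rangle\ge s-2A>0$, and (9) gives
$$x:=t+\langle y,u\rangle+\langle y,\mu\rangle+2\eta\le s+d-\gamma+4\eta\le s+d-\eta.$$
By (10), $V=\max\{t^2/2,\ell_j\}$ at these points. Since $\ell_j=\lambda_jx-\lambda_j^2/2\le x^2/2$, condition (11) holds. It suffices to require $\lambda_j\ge2s^*(\eta_j,\omega)$. The choice $s=\lambda_j-d$ now proves (b).

*Case 2: $s\ge s_0$, and $s$ lies in none of the intervals $[\lambda_j/2,2\lambda_j]$.* Here
$$\eta_0=\min\{d_0,1\}/2,\qquad s_0=\max\{A,\ s^*(\eta_0,1/2)\}.$$
Take $\eta=\eta_0$ and $D=\{u\in Q\mid\langle z,u\rangle\ge0\}$. For the points in (11), we have $V=t^2/2$ by (10), and $0<t<s+\eta_0\le s+d-\eta_0$. So (11) holds.

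*Case 3: $0\le s\le s_0$.* The $P_0$-density of $(T,U)$ is at least one for $|t|\le3\lambda_1/4$. Therefore
$$P(R>s)\ge\tfrac12\bar\Phi(s)+\tfrac12\bar\Phi(s+d)-2\bar\Phi(3\lambda_1/4).$$
The difference $\bar\Phi(s)-\bar\Phi(s+d_0)$ has a positive minimum on $[0,s_0]$. Hence the right-hand side is at least $\bar\Phi(s+d)$ if $\lambda_1$ is large.

Under the assumption of (c), these cases cover all $s\ge0$, so (7) holds. ∎

**Theorem 3.2** *Let $\mu\in\mathbb R^n$.*

*(i) Let $Y\sim N(m,\sigma^2)$ with $\sigma>0$ and $m<\min_i\mu_i$. For every closed $C\subseteq\Delta$, there is a symmetric log-concave $X$ with mean $\mu$ for which the feasible set of (6) is exactly $C$.*

*(ii) There is one symmetric log-concave $X$ with mean $\mu$ such that every closed $C\subseteq\Delta$ is the feasible set of (6) for a suitable benchmark $Y$.*

**Proof.** Since $\sum_iz_i=1$, we may apply a common increasing affine map to $Y$ and to all returns. So we assume $\mu_i>0$ and, in (i), $Y\sim N(0,1)$.

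(i) If $C=\Delta$, let $(T,U)$ have the law $P_0$ from the preceding proof. Then $\langle z,X\rangle\ge T$ for all $z\in\Delta$, so all portfolios are feasible.

Otherwise, choose for each $y\in\Delta\setminus C$ a number $\eta(y)\in(0,1/2]$ with $\gamma(\cdot,y)\ge5\eta(y)$ on $C$. The relatively open sets $\{\gamma(\cdot,y)<\eta(y)\}$ cover $\Delta\setminus C$, and countably many of them suffice. Apply Proposition 3.1 to their centres and radii, repeating terms if there are only finitely many. By (c), all points of $C$ are feasible. By (a), no other point is.

(ii) Apply Proposition 3.1 to an enumeration $(y_j,\eta_j)$ of all pairs in which $y_j\in\Delta$ is rational and $\eta_j\in\{1/2,1/3,\dots\}$. By (a), the standard normal benchmark gives the empty set.

For nonempty $C$, define $Y$ by
$$P(Y>r)=\min_{z\in C}P(\langle z,X\rangle>r).$$
By compactness of $C$, the right-hand side is a continuous tail function. All points of $C$ are feasible by definition. If $z\notin C$, there is $j$ with $\gamma(z,y_j)\le\eta_j$ and $\gamma(\cdot,y_j)\ge5\eta_j$ on $C$. Then (a) and (b) give
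$$P(\langle z,X\rangle>\lambda_j)<\bar\Phi(\lambda_j)\le P(Y>\lambda_j),$$
so $z$ is infeasible. ∎

Feasible sets of (6) are always closed, so the theorem identifies all of them. Two of its features cannot be dispensed with.

First, infinitely many levels are necessary. Under symmetry, finitely many levels give a finite intersection of convex sets and complements of convex sets. For $n=2$, this is a finite union of intervals.

Second, the assumption on the means in (i) cannot be dropped. If $\mu=m\mathbf 1$, then dominance is equivalent to equality in distribution, and hence to the polynomial equations $E\langle z,X\rangle^k=EY^k$ for $k\in\mathbb N$. For $n=2$, the feasible set is then finite or equal to $\Delta$.

We also note that the construction uses levels $\bar\Phi(\lambda_j)$ tending to zero. We make no claim of universality for symmetric returns when the levels are confined to a compact subinterval of $(0,1)$.

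## 4 The failure of continuity for the explicit solution

Let $X\sim N(\mu,\Sigma)$ with $\Sigma$ regular, and let $Y\sim N(m,\sigma^2)$ with $\sigma>0$. By Proposition 2.1 of [8], the relation $\langle z,X\rangle\succeq Y$ is equivalent to
$$\|z\|_\Sigma=\sigma,\qquad\langle z,\mu\rangle\ge m, \tag{12}$$
where $\|z\|_\Sigma^2=\langle z,\Sigma z\rangle$. The relaxed problem is (6) with $z$ ranging over all of $\mathbb R^n$. If it is feasible and $\mu\ne0$, its solution is $\sigma\Sigma^{-1}\mu/\|\mu\|_{\Sigma^{-1}}$ ([8], Theorem 2.2).

One might hope that this formula remains approximately valid for nearly normal returns. The failure of Hölder continuity proved in [8] does not exclude this, since it relies on distribution functions with flat pieces. We therefore admit only very regular perturbations.

For $\theta\in(0,1)$, call $X$ *$\theta$-normal* if it is symmetric about $\mu$, lies within total variation distance $\theta$ of $N(\mu,\Sigma)$, and has a $C^\infty$ density $e^{-V}$ with
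$$(1-\theta)\Sigma^{-1}\le\nabla^2V\le(1+\theta)\Sigma^{-1}\quad\text{on }\mathbb R^n.$$
Put $M(X)=\{z\in\mathbb R^n\mid\langle z,X\rangle\succeq Y\}$.

**Theorem 4.1** *Let $\theta\in(0,1)$ and $Y\sim N(m,\sigma^2)$.*

*(i) If $X$ is $\theta$-normal, then every $z\in M(X)$ satisfies $\langle z,\mu\rangle\ge m$ and $1-\theta\le\|z\|^2_\Sigma/\sigma^2\le1+\theta$.*

*(ii) For every compact set $C\subseteq\{z\mid\|z\|_\Sigma=\sigma,\ \langle z,\mu\rangle>m\}$, there is a $\theta$-normal $X$ with*
$$C\subseteq M(X)\subseteq C\cup(-C).$$
*If $m\ge0$, then $M(X)=C$. If $C\subseteq\Delta$, then the feasible set of (6) is $C$, for any $m$.*

**Proof.** Write $X=\mu+\Sigma^{1/2}W$, $v=\Sigma^{1/2}z/\sigma$ and $d=(\langle z,\mu\rangle-m)/\sigma$. The point $z=0$ is infeasible. Any other $z$ belongs to $M(X)$ if and only if (7) holds for $R=\langle v,W\rangle$. In that case $d\ge0$, and
$$\lim_{s\to\infty}\ -\frac2{s^2}\log P(\langle v,W\rangle>s)=1. \tag{13}$$

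(i) The density of $W$ is even. By the bounds on the Hessian, it lies between constant multiples of $e^{-(1+\theta)|x|^2/2}$ and $e^{-(1-\theta)|x|^2/2}$. Hence (13) gives $1-\theta\le|v|^2\le1+\theta$.

(ii) In the variable $v$, the set $C$ becomes a compact set $C'\subseteq S^{n-1}$, and $d\ge d_0$ on $C$ for some $d_0>0$. Choose an even $C^\infty$ function $g\ge0$ on $S^{n-1}$ with zero set $C'\cup(-C')$. Choose a smooth $\chi\ge0$ on $\mathbb R$ that is positive exactly on $(2,4)$. Define
$$\Psi(x)=|x|^2\,g(x/|x|)\sum_{k\ge0}\chi(4^{-k}|x|).$$
This function is smooth, even and nonnegative. It vanishes for $|x|\le2$ and on the shells $4^k\le|x|\le2\cdot4^k$. Moreover,
$$\Psi(4x)=16\,\Psi(x)\qquad(|x|\ge1). \tag{14}$$
Consequently, $\|\nabla^2\Psi\|\le A$ on $\mathbb R^n$ for some $A$.

Let $W$ have the density $Z^{-1}e^{-\varepsilon\Psi}$ with respect to the standard normal distribution. Since $\Psi(x)\le A|x|^2/2$, we have
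$$c_\varepsilon:=(1+\varepsilon A)^{-n/2}\le Z\le1.$$
The total variation distance from the standard normal distribution is at most $1-c_\varepsilon$. Thus $X$ is $\theta$-normal for small $\varepsilon$. We also require $c_\varepsilon\ge\kappa$, with $\kappa$ from (8).

Let $v\in C'$. The nonnegative function $\Psi$ vanishes on the line $\mathbb Rv$, and so does its gradient. Therefore
$$\Psi(x)\le\frac A2\,|x-\langle v,x\rangle v|^2.$$
Integration in the directions orthogonal to $v$ yields
$$c_\varepsilon\,\bar\Phi(s)\le P(\langle v,W\rangle>s)\le c_\varepsilon^{-1}\,\bar\Phi(s).$$
By (8), applied at $s$ and at $s+d$, this implies (7). Hence $C\subseteq M(X)$.

Conversely, let $z\in M(X)$. We first show that $|v|=1$. The bound $P(\langle v,W\rangle>s)\le Z^{-1}\bar\Phi(s/|v|)$ and (13) give $|v|\ge1$. For $k\ge1$, the function $\Psi$ vanishes on the open unit ball centred at $(4^k+1)v/|v|$. This ball lies in the halfspace $\{\langle v,x\rangle>4^k|v|\}$. Hence
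$$P(\langle v,W\rangle>4^k|v|)\ge\mathrm{const}\cdot e^{-(4^k+2)^2/2},$$
and (13) gives $|v|\le1$.

Now suppose that $g(v)>0$, so that $\Psi(3v)>0$. On $\{\langle v,x\rangle\ge3\}$, the function $|x|^2/2$ attains its minimum $9/2$ only at $3v$. The coercive function
$$F(x)=|x|^2/2+\varepsilon\Psi(x)$$
is therefore at least $9(1+\delta)/2$ on this halfspace, for some $\delta>0$. By (14), for $s=3\cdot4^k$ we have $F\ge(1+\delta)s^2/2$ on $\{\langle v,x\rangle\ge s\}$. Choose $\tau\in(0,1)$ with $(1-\tau)(1+\delta)>1$. From $F\ge(1-\tau)F+\tau|x|^2/2$ we obtain
$$P(\langle v,W\rangle>s)\le\mathrm{const}\cdot e^{-(1-\tau)(1+\delta)s^2/2}\qquad(s=3\cdot4^k).$$
This contradicts (13). Hence $g(v)=0$, that is, $z\in C\cup(-C)$.

Finally, if $m\ge0$, every point of $-C$ has expected return below $m$ and is infeasible. If $C\subseteq\Delta$, then $-C$ does not meet $\Delta$. ∎

Thus (12) survives a small perturbation as an approximate necessary condition, while its sufficiency is lost entirely. Assume $0\le m<\sigma\|\mu\|_{\Sigma^{-1}}$ and take for $C$ a single point. Every portfolio that satisfies (12) with strict inequality is then the unique solution of the relaxed problem for some $\theta$-normal distribution, however small $\theta$ is. The corresponding optimal values fill the whole interval $(m,\sigma\|\mu\|_{\Sigma^{-1}}]$. Taking $C=\emptyset$ makes the problem infeasible.

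In particular, neither the explicit solution nor the optimal value is continuous in total variation, or in any weaker probability metric, even within this regular class. This does not conflict with the stability theory of [5], whose continuity results require regularity conditions on the constraint. It shows that such conditions cannot be replaced by smoothness, symmetry and strong log-concavity of the returns.
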